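# FULL CONVERGENCE OF STEEPEST DESCENT TO NONDOMINATED SOLUTIONS FOR MONOTONE BISHOP–PHELPS DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth $K$-convex vector optimization problems on a closed convex set, with Bishop–Phelps domination cones $K(y)=\{z:\nu(z)\le\langle l(y),z\rangle\}$. Suppose that $l$ is monotone and locally Lipschitz and that the weakly nondominated set is nonempty and bounded, which is automatic for a compact feasible set. We prove that a steepest descent method, applied to an arbitrarily small explicit enlargement of the cones, generates a sequence that converges to a nondominated solution of the original problem. With a constant trial step, the stationarity residual is $o(1/k)$. The norm $\nu$ is arbitrary, no common pointed cone is needed, and domination may be cyclic. If $l$ is locally cocoercive and $\nu$ is Euclidean, the method converges without enlargement, to a weakly nondominated solution. For unconstrained problems with the Euclidean norm and a common cone, we also show that strict positivity of $\nabla l$ along the boundary rays of the cone at an accumulation value gives full convergence, whereas a single negative ray of a smooth $l$ produces a counterexample after a cutoff of $l$.

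**Keywords.** Bishop–Phelps cone; Full convergence; Monotone operator; Nondominated solution; Steepest descent; Variable domination structure.

## 1. Introduction

The trade-offs that a decision maker accepts often depend on the outcome already reached. Yu [1] modelled this by attaching to each outcome $y\in\mathbb R^m$ a cone $K(y)$ of deteriorations. Theory and applications, among them medical image registration, are presented in [2]. We consider the problem

$$K\text{-}\min F(x)\quad\text{s.t. } x\in X, \tag{VVOP}$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz Jacobian $\nabla F$. As in [3, 4], the cones are Bishop–Phelps cones

$$K(y)=\{z\in\mathbb R^m:\ \nu(z)\le\langle l(y),z\rangle\}. \tag{1.1}$$

Here $\nu$ is a norm, $l:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz, and the dual norm of $l(y)$ exceeds $1$ for all $y$. These assumptions hold throughout.

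**Definition 1.1.** A point $x^*\in X$ is

(i) *nondominated* if $F(x^*)-F(x)\notin K(F(x))\setminus\{0\}$ for all $x\in X$;

(ii) *weakly nondominated* if $F(x^*)-F(x)\notin\operatorname{int}K(F(x))$ for all $x\in X$;

(iii) *stationary* if $\nabla F(x^*)(x-x^*)\notin-\operatorname{int}K(F(x^*))$ for all $x\in X$.

We denote the corresponding sets by $S^*$, $S^w$ and $S^s$.

For a fixed cone, steepest descent was developed in [5, 6]. In the convex case, and under a completeness assumption, the whole sequence converges to a weakly efficient point [6]. For the Pareto cone, the smallest residual among the first $k$ iterates is $O(1/k)$ [7]. Variable order versions were studied in [8, 9, 10]. They aim at a different solution concept, in which all comparisons use the cone at the candidate point.

Bouza and Tammer [4] proposed a steepest descent method aimed at nondominated solutions, for $X=\mathbb R^n$. They assume that one pointed (Daniell) cone contains all $K(F(x))$. For $K$-convex $F$, and provided that some $x$ satisfies $F(x^k)-F(x)\in K(F(x^k))$ for all $k$, they obtain a bounded sequence with stationary accumulation points. Three questions remain:

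- Does the whole sequence converge? This is raised in [4, Remark 4.1].
- Is the limit nondominated?
- Can the common cone be dropped?

The last question matters because a common closed convex pointed cone provides a linear function that decreases along every domination. It therefore rules out cycles, and it rules out any trade-off that is favourable at one outcome and unfavourable at another.

We answer these questions for $K$-convex $F$ and *monotone* $l$. Monotonicity expresses that objectives gain weight as they deteriorate. It already occurs in [3] in connection with convexity of scalarizing functionals. Assume that $S^w$ is nonempty and bounded.

1. For every monotone $l$ and every norm, steepest descent for an arbitrarily small enlargement of $K$ converges from every starting point to a nondominated solution for $K$ itself (Theorem 4.2).
2. If $l$ is locally cocoercive and $\nu$ is Euclidean, or more generally round (Definition 2.2), the method converges without enlargement to a weakly nondominated solution (Theorem 4.1). So does the original algorithm of [4] with small nonsummable step parameters (Corollary 4.1).

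In both theorems the residual of the last iterate is $o(1/k)$ for a constant trial step. To our knowledge, these are the first results on full convergence of a descent method to nondominated solutions without a common cone.

The classical proof uses transitivity to show that an accumulation point is better than every iterate, and then applies quasi-Fejér convergence [11]. We have neither transitivity nor a decreasing scalarization. Instead, we show that the residual decreases to zero, and that a local form of transitivity holds (Lemma 2.1). Together, these facts would force a nonconvergent sequence of outcomes to follow arbitrarily long straight segments, which a bounded sequence cannot do.

Section 2 contains the basic inequalities and Section 3 the method. Convergence is proved in Section 4. Section 5 examines how far monotonicity is necessary, and Section 6 gives examples.

## 2. Preliminaries

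We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The projection onto $X$ is $P_X$, and the normal cone to $X$ at $x$ is $N_X(x)$. The letter $C$ denotes constants that may change from line to line.

Let $U$ be the closed unit ball of the norm dual to $\nu$, and put

$$p_y(z):=\langle l(y),z\rangle+\nu(z)=\max_{u\in U}\langle l(y)+u,z\rangle .$$

The function $p_y$ is sublinear and takes negative values. Hence

$$-K(y)=\{p_y\le0\},\qquad -\operatorname{int}K(y)=\{p_y<0\}.$$

Every $w\in l(y)+U$ is nonnegative on $K(y)$.

**Definition 2.1** ([8, 4]). $F$ is *$K$-convex* if, for all $x,x'\in\mathbb R^n$ and $\theta\in[0,1]$, the point $x_\theta=x+\theta(x'-x)$ satisfies
$$\theta F(x')+(1-\theta)F(x)-F(x_\theta)\in K(F(x_\theta)).$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives the gradient inequality of [8]:

$$\langle w,F(x')-F(x)-\nabla F(x)(x'-x)\rangle\ge0\qquad\text{for all } w\in l(F(x))+U. \tag{2.1}$$

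**Definition 2.2.** (i) The map $l$ is *monotone* if $\langle l(y)-l(y'),y-y'\rangle\ge0$ for all $y,y'$.

(ii) It is *locally cocoercive* if for every bounded set $Y$ there is $L>0$ with

$$\|l(y)-l(y')\|^2\le L\langle l(y)-l(y'),y-y'\rangle\qquad(y,y'\in Y). \tag{2.2}$$

(iii) The norm $\nu$ is *round* if $\nu=\nu_0+\rho\|\cdot\|$ for a seminorm $\nu_0$ and some $\rho>0$. In this case $U=U_0+\rho\mathbb B$, where $U_0=\partial\nu_0(0)$.

Inequality (2.2) implies that $l$ is $L$-Lipschitz on $Y$. A locally Lipschitz map is locally cocoercive if it is the gradient of a convex function, or if it is strongly monotone on bounded sets.

For $u\in U$, define
$$A_u(x):=\nabla F(x)^T\big(l(F(x))+u\big).$$
Part (ii) of the next proposition adapts a standard proof of the Baillon–Haddad theorem; see [12].

**Proposition 2.1.** *Let $F$ be $K$-convex.*

(i) *For all $u\in U$ and $x,x'\in\mathbb R^n$, with $y=F(x)$ and $y'=F(x')$,*
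$$\langle A_u(x)-A_u(x'),x-x'\rangle\ge\langle l(y)-l(y'),y-y'\rangle. \tag{2.3}$$

(ii) *If $l$ is locally cocoercive, then for every $R>0$ there is $M>0$ such that*
$$\|A_u(x)-A_u(x')\|^2\le M\langle A_u(x)-A_u(x'),x-x'\rangle\qquad(u\in U,\ x,x'\in R\mathbb B).$$

*Proof.* Put $w=l(y)+u$ and $g(\xi)=\langle w,F(\xi)-y-\nabla F(x)(\xi-x)\rangle$. Define $\tilde g$ in the same way with $x'$ in place of $x$. Both functions are nonnegative by (2.1), and direct expansion gives

$$\langle A_u(x)-A_u(x'),x-x'\rangle=g(x')+\tilde g(x)+\langle l(y)-l(y'),y-y'\rangle. \tag{2.4}$$

This proves (i).

For (ii), let $L_1>0$ be a Lipschitz constant of $\nabla g$ on $3R\mathbb B$, valid for all $x\in R\mathbb B$ and $u\in U$. Since $\nabla g(x)=0$, the point $\xi=x'-\nabla g(x')/L_1$ lies in $3R\mathbb B$. Therefore
$$0\le g(\xi)\le g(x')-\|\nabla g(x')\|^2/(2L_1).$$
Moreover, $A_u(x)-A_u(x')=-\nabla g(x')+\nabla F(x')^T(l(y)-l(y'))$. Hence
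$$\|A_u(x)-A_u(x')\|^2\le4L_1g(x')+C\|l(y)-l(y')\|^2 .$$
Now apply (2.2) and (2.4). □

The following inequality replaces transitivity. Under its hypothesis, if $y''\in y-K(y)$ and $y''\in y'+K(y')$, then $y'\in y-K(y)$.

**Lemma 2.1.** *Let $\nu$ be round, and suppose that*
$$\|y'-y\|\,\|l(y')-l(y)\|^2\le2\rho\,\langle l(y')-l(y),y'-y\rangle. \tag{2.5}$$
*Then, for every $y''\in\mathbb R^m$,*
$$p_y(y'-y)\le p_y(y''-y)+p_{y'}(y'-y'').$$

*Proof.* For $y'=y$ this is subadditivity. Otherwise put $\xi=(y'-y)/\|y'-y\|$ and $g=l(y')-l(y)$. Choose $u_0\in U_0$ with $\langle u_0,\xi\rangle=\nu_0(\xi)$. The vector $w=l(y)+u_0+\rho\xi$ belongs to $l(y)+U$ and satisfies $\langle w,y'-y\rangle=p_y(y'-y)$.

By (2.5), $\|g\|^2\le2\rho\langle g,\xi\rangle$, that is, $\|\rho\xi-g\|\le\rho$. Thus $w=l(y')+u_0+(\rho\xi-g)$ also belongs to $l(y')+U$. Consequently,
$$p_y(y'-y)=\langle w,y''-y\rangle+\langle w,y'-y''\rangle\le p_y(y''-y)+p_{y'}(y'-y''). \qquad\square$$

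## 3. A Steepest Descent Method

For $x\in X$ and $t>0$, let $v=v(x,t)$ be the unique solution of

$$\min\Big\{p_{F(x)}(\nabla F(x)v)+\tfrac12\|v\|^2:\ x+tv\in X\Big\}. \tag{3.1}$$

Put $x^+=x+tv$ and $\pi=-p_{F(x)}(\nabla F(x)v)$. The optimality conditions of this convex problem provide a *multiplier* $u\in U$ and a vector $\zeta\in N_X(x^+)$ with

$$A_u(x)+v+\zeta=0,\qquad\langle A_u(x),v\rangle=-\pi. \tag{3.2}$$

The *residual* at $x$ is
$$r(x):=\min\{\|A_{u'}(x)+\zeta'\|:\ u'\in U,\ \zeta'\in N_X(x)\}.$$

**Proposition 3.1.** *We have $\pi=\|v\|^2+\langle\zeta,v\rangle$ and*
$$\|v\|^2\le\pi\le r(x)\|v\|. \tag{3.3}$$
*The conditions $x\in S^s$, $v=0$ and $r(x)=0$ are equivalent. If $F$ is $K$-convex, then for all $z\in X$,*
$$\langle l(F(x))+u,F(z)-F(x)\rangle\ge-\langle v,z-x\rangle-t(\pi-\|v\|^2). \tag{3.4}$$

*Proof.* The identity follows from (3.2). Since $x\in X$ and $\zeta\in N_X(x^+)$, we have $\langle\zeta,v\rangle\ge0$. For $u'\in U$ and $\zeta'\in N_X(x)$, we have $\langle A_{u'}(x)+\zeta',v\rangle\le-\pi$. This gives (3.3).

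If $x$ is stationary, then $\pi\le0$, so $v=0$. If $v=0$, then $r(x)=0$ by (3.2). If $r(x)=0$, some $u'\in U$ satisfies $\langle A_{u'}(x),z-x\rangle\ge0$ for all $z\in X$, so $x$ is stationary.

By (2.1), the left side of (3.4) is at least
$$\langle A_u(x),z-x\rangle=-\langle v,z-x\rangle-\langle\zeta,z-x^+\rangle-t\langle\zeta,v\rangle .$$
Since $\langle\zeta,z-x^+\rangle\le0$, inequality (3.4) follows. □

Fix $\sigma\in(0,1)$ and trial steps $0<\beta_k\le\bar\beta$ with $\sum_k\beta_k=\infty$, for instance $\beta_k\equiv1$.

**Algorithm B.**

*Initialization.* Choose $x^0\in X$.

*Iterative step.* For $t=\beta_k,\beta_k/2,\beta_k/4,\dots$, solve (3.1) at $x=x^k$ and take a multiplier $u$, until

$$p_{F(x^+)}\big(F(x^+)-F(x)\big)\le-\sigma t\pi, \tag{3.5}$$

$$\|A_u(x^+)-A_u(x)\|^2\le\langle A_u(x^+)-A_u(x),v\rangle. \tag{3.6}$$

Denote the accepted data by $t_k,v^k,u^k,\zeta^k,\pi_k$, and set $x^{k+1}=x^k+t_kv^k$.

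If an iterate is stationary, the sequence stays there. Otherwise, (3.5) shows that $F(x^k)-F(x^{k+1})\in\operatorname{int}K(F(x^{k+1}))$, so each iterate dominates its predecessor. No Lipschitz or cocoercivity constant has to be known.

For $X=\mathbb R^n$, the direction $v=v(x)$ does not depend on $t$ and is the one used in [4]. In our notation, **Algorithm A** of [4], with the scaled subproblem [4, (4.5)], replaces the tests (3.5) and (3.6) by

$$p_{F(x^+)}\big(F(x^+)-F(x)-\sigma t\nabla F(x)v\big)\le0. \tag{3.7}$$

**Proposition 3.2.** *For every $R>0$ there is $\bar t>0$ such that (3.5) and (3.7) hold whenever $x\in X\cap R\mathbb B$ and $0<t\le\bar t$. If $F$ is $K$-convex and $l$ is locally cocoercive, the same is true of (3.6), for every multiplier.*

*Proof.* Let $t\le1$. Since $\|v\|\le r(x)\le\|A_0(x)\|$, the points $x^+$ stay in a bounded set. Hence
$$\|F(x^+)-F(x)-t\nabla F(x)v\|\le Ct^2\|v\|^2,\qquad \|l(F(x^+))-l(F(x))\|\le Ct\|v\|.$$
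Using $\|v\|^2\le\pi$, we obtain for $\theta\in\{0,\sigma\}$
$$p_{F(x^+)}\big(F(x^+)-F(x)-\theta t\nabla F(x)v\big)\le-(1-\theta-Ct)\,t\pi .$$
This gives (3.5) and (3.7) when $Ct\le1-\sigma$. Proposition 2.1(ii), applied to a ball containing $x$ and $x^+$, gives (3.6) when $Mt\le1$. □

The next result uses Minty's argument for monotone variational inequalities; see [13].

**Proposition 3.3.** *We have $S^w\subseteq S^s$, and $S^s\ne\emptyset$ if $X$ is compact. If $F$ is $K$-convex and $l$ is monotone, then $S^s=S^w$. If, in addition, $l$ is strictly monotone, then $S^s=S^*$.*

*Proof.* At a nonstationary point $\pi>0$, so (3.5) with small $t$ shows that the point is not in $S^w$. If $X$ is compact, the map $x\mapsto P_X(x-A_0(x))$ has a fixed point by Brouwer's theorem, and $r$ vanishes there.

Let $F$ be $K$-convex, $x^*\in S^s$, $y^*=F(x^*)$ and $y\in F(X)$. By (3.4), $p_{y^*}(y-y^*)\ge0$. Therefore
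$$p_y(y-y^*)\ge\langle l(y)-l(y^*),y-y^*\rangle ,$$
which proves the remaining assertions. □

## 4. Convergence of the Method

We write $y^k=F(x^k)$, $l^k=l(y^k)$ and $\tau_k=\sum_{i<k}t_i$. The first lemma is analogous to the decrease of the residual in the Krasnosel'skiĭ–Mann iteration [12]. Here the operator $A_{u^k}$ changes at each step.

**Lemma 4.1.** *Let $F$ be $K$-convex and $l$ locally cocoercive. Then Algorithm B satisfies*
$$\|v^{k+1}\|^2\le r(x^{k+1})^2\le\|v^k\|^2-\frac1{t_k}\langle l^{k+1}-l^k,y^{k+1}-y^k\rangle. \tag{4.1}$$
*In particular, $\|v^k\|$ and $r(x^k)$ are nonincreasing, $\|v^k\|\le r(x^0)$, and $\langle\zeta^k,v^k\rangle\le\pi_k\le r(x^0)\|v^k\|$.*

*Proof.* Put $\Delta=A_{u^k}(x^{k+1})-A_{u^k}(x^k)$. Since $\zeta^k\in N_X(x^{k+1})$, relations (3.2) and (3.6) give
$$r(x^{k+1})^2\le\|A_{u^k}(x^{k+1})+\zeta^k\|^2=\|\Delta-v^k\|^2\le\|v^k\|^2-\langle\Delta,v^k\rangle .$$
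Now use (2.3) and Proposition 3.1. □

Next we record the quasi-Fejér argument of [11, 6] in the form we need.

**Lemma 4.2.** *Let $F$ be $K$-convex, and let $x^{k+1}=x^k+t_kv(x^k,t_k)$ with $x^0\in X$, $0<t_k\le\bar\beta$ and $\sum_kt_k\pi_k<\infty$. Suppose that an accumulation point $x^*$ satisfies $p_{y^k}(F(x^*)-y^k)\le0$ for all large $k$. Then $x^k\to x^*$ and*
$$\sum_kt_k\,|p_{y^k}(F(x^*)-y^k)|<\infty .$$

*Proof.* Inequality (3.4) with $z=x^*$ gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2t_k\,p_{y^k}(F(x^*)-y^k)+2\bar\beta\,t_k\pi_k .$$
Summation proves the last assertion. The same inequality shows that $\|x^k-x^*\|$ converges, and its limit is zero along a subsequence. □

Boundedness will follow from a degree argument of the kind used for variational inequalities in [13].

**Lemma 4.3.** *Let $F$ be $K$-convex, $l$ monotone, and $S^w$ nonempty and bounded. Suppose that a sequence $x^{k+1}=x^k+t_kv^k$ in $X$ satisfies $0<t_k\le\bar\beta$ and*
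$$A_{u^k}(x^k)+v^k+\zeta^k=0,\qquad\|v^k\|\le V,\qquad\langle\zeta^k,v^k\rangle\le V^2,$$
*for some $u^k\in U$ and $\zeta^k\in N_X(x^{k+1})$. Then it is bounded by a constant depending only on the problem, $x^0$, $V$ and $\bar\beta$.*

*Proof.* Let $D$ be an open ball centered at $0$ that contains $S^s=S^w$. For a continuous map $T:\mathbb R^n\to\mathbb R^n$, put $G_T(x)=x-P_X(x-T(x))$. The zeros of $G_T$ are the points $x\in X$ with $-T(x)\in N_X(x)$. By compactness, there is $\eta>0$ with $\|G_{A_u}\|\ge2\eta$ on $\operatorname{bd}D$ for all $u\in U$.

Take $z\in S^s$ and $u^*\in U$ with $G_{A_{u^*}}(z)=0$. For $\theta\in(0,1]$, the map $T_\theta(x)=\theta(x-z)+(1-\theta)A_{u^*}(x)$ is strongly monotone by (2.3), so $z$ is the only zero of $G_{T_\theta}$. Since $G_{T_1}(x)=x-z$, the degree of $G_{A_{u^*}}$ on $D$ is $1$.

For $u\in U$ and $\|\xi\|\le\eta$, the map $G_{A_u-\xi}$ has no zero on $\operatorname{bd}D$, because $P_X$ is nonexpansive. The set of such pairs $(u,\xi)$ is convex, so all these maps have degree $1$. Thus for each such pair there is $x'\in X\cap D$ with
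$$\zeta':=\xi-A_u(x')\in N_X(x').$$
The vectors $\zeta'$ are uniformly bounded.

If $x^k\neq0$, apply this with $u=u^k$ and $\xi=\eta x^k/\|x^k\|$. Adding the inequalities $\langle A_u(x^k)-A_u(x'),x^k-x'\rangle\ge0$ and $\langle\zeta^k-\zeta',x^{k+1}-x'\rangle\ge0$ yields
$$\langle v^k+\xi,x^k-x'\rangle\le t_k\langle\zeta^k-\zeta',v^k\rangle\le C.$$
Hence $\langle v^k,x^k\rangle\le C-\eta\|x^k\|$, and
$$\|x^{k+1}\|^2\le\|x^k\|^2+t_k\big(2C+\bar\beta V^2-2\eta\|x^k\|\big).$$
The norm cannot increase at an iterate outside a fixed ball, and each step has length at most $\bar\beta V$. □

**Theorem 4.1.** *Let $F$ be $K$-convex, $l$ locally cocoercive and $\nu$ round. Every bounded sequence generated by Algorithm B converges to a point $x^*\in S^w$, and*
$$r(x^k)=o\big(1/(\beta_0+\dots+\beta_{k-1})\big). \tag{4.2}$$
*If $l$ is also strictly monotone, then $x^*\in S^*$. If $S^w$ is nonempty and bounded, in particular if $X$ is compact, the sequence is bounded for every starting point.*

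*Proof.* The last assertion follows from Proposition 3.3 and Lemmas 4.1 and 4.3. Let $\{x^k\}$ be bounded, and let $L$ satisfy (2.2) on a ball containing all $y^k$. By Proposition 3.2, $t_k\ge\min\{\beta_k,\bar t/2\}\ge c\beta_k$ for some $c>0$. In particular, $\tau_k\to\infty$.

*Step 1: the residual tends to zero.* By (4.1) and (2.2),
$$\sum_k\|l^{k+1}-l^k\|^2/t_k\le L\|v^0\|^2 .$$
Test (3.5) gives $\sigma t_k\|v^k\|^2\le\langle l^{k+1},y^k-y^{k+1}\rangle$. Summing by parts and using the Cauchy–Schwarz inequality, we obtain

$$\sigma\tau_j\,r(x^j)^2\le\langle l^0,y^0\rangle-\langle l^j,y^j\rangle+\sum_{k<j}\langle l^{k+1}-l^k,y^k\rangle\le C+C\sqrt{\tau_j}.$$

Therefore $r(x^k)$, $v^k$, $\pi_k$ and $y^{k+1}-y^k$ all tend to zero.

*Step 2: local transitivity.* Suppose that $j\ge k$ and $\|y^i-y^k\|\le2\rho/L$ for $k\le i\le j$. Then

$$p_{y^k}(y^j-y^k)\le-\sigma\sum_{i=k}^{j-1}t_i\pi_i. \tag{4.3}$$

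Indeed, for $k\le i<j$, inequality (2.2) implies (2.5) with $y=y^k$ and $y'=y^{i+1}$. Lemma 2.1 with $y''=y^i$ and test (3.5) give
$$p_{y^k}(y^{i+1}-y^k)\le p_{y^k}(y^i-y^k)-\sigma t_i\pi_i .$$
Summing over $i$ proves (4.3).

*Step 3: the outcomes converge.* Suppose that the set $\Omega$ of accumulation points of $\{y^k\}$ has positive diameter. Fix
$$0<\delta<\min\{\tfrac12\operatorname{diam}\Omega,\ \rho/(2L)\}.$$
Let $k_0=0$, and let $k_{i+1}$ be the first index $k>k_i$ with $\|y^k-y^{k_i}\|\ge\delta$. It exists because no closed ball of radius $\delta$ contains $\Omega$. Put $d_i=y^{k_{i+1}}-y^{k_i}$. By Step 1, $\|d_i\|\to\delta$.

For large $i$, Step 2 applies with $k=k_i$ and $j\in\{k_{i+1},k_{i+2}\}$. Thus

$$p_{y^{k_i}}(z)\le0\qquad\text{for } z\in\{d_i,\ d_i+d_{i+1}\}. \tag{4.4}$$

For the same vectors $z$, inequality (3.4), boundedness and Step 1 give $\langle l^{k_i}+u^{k_i},z\rangle\ge-\eta_i$, where $\eta_i\to0$. Subtracting this from (4.4), we get $\nu(z)-\langle u^{k_i},z\rangle\le\eta_i$.

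Write $u^{k_i}\in U_0+\rho b_i$ with $\|b_i\|\le1$. Then $\rho(\|z\|-\langle b_i,z\rangle)\le\eta_i$, and hence
$$\big\|z-\|z\|b_i\big\|^2\le2\|z\|\big(\|z\|-\langle b_i,z\rangle\big)\to0 .$$
With $s_i=\|d_i+d_{i+1}\|$, this means that

$$d_i=\delta b_i+o(1),\qquad d_{i+1}=(s_i-\delta)b_i+o(1). \tag{4.5}$$

Taking norms shows that $\|b_i\|\to1$ and $|s_i-\delta|\to\delta$. So $\{s_i\}$ can accumulate only at $0$ and $2\delta$.

We exclude $0$. By (4.4), $\langle l^{k_i},d_i\rangle\le-\rho\|d_i\|\le-\rho\delta$. The same inequality at the next index gives, for large $i$,
$$\langle l^{k_i},d_{i+1}\rangle\le-\big(\rho-L\|d_i\|\big)\|d_{i+1}\|\le0 .$$
Thus $\|l^{k_i}\|\,s_i\ge\rho\delta$, and $s_i$ is bounded away from zero.

It follows that $s_i\to2\delta$, and (4.5) gives $d_{i+1}-d_i\to0$. For each fixed positive integer $J$, we conclude that $\|y^{k_{i+J}}-y^{k_i}\|\to J\delta$. For large $J$ this contradicts boundedness. Hence $y^k\to y^*$ for some $y^*$.

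*Step 4: the iterates converge.* Let $x^*$ be an accumulation point, so that $F(x^*)=y^*$. There is an index $\bar k$ such that (4.3) holds for all $j\ge k\ge\bar k$. Letting $j\to\infty$, we obtain

$$p_{y^k}(y^*-y^k)\le-\sigma\sum_{i\ge k}t_i\pi_i\qquad(k\ge\bar k). \tag{4.6}$$

In particular, $\sum_it_i\pi_i<\infty$, and Lemma 4.2 gives $x^k\to x^*$. Since $r(x^k)\to0$, $U$ is compact and $N_X$ has a closed graph, we have $r(x^*)=0$. Proposition 3.3 gives $x^*\in S^w$, and $x^*\in S^*$ in the strictly monotone case.

*Step 5: the rate.* By Lemma 4.2 and (4.6), $\sum_kt_k\sum_{i\ge k}t_i\pi_i<\infty$. Equivalently, $\sum_i\tau_{i+1}t_i\pi_i<\infty$. For $i<j$ we have $\pi_i\ge r(x^j)^2$, and $2\tau_{i+1}t_i\ge\tau_{i+1}^2-\tau_i^2$. Consequently,
$$(\tau_j^2-\tau_k^2)\,r(x^j)^2\le2\sum_{i\ge k}\tau_{i+1}t_i\pi_i\qquad(j>k).$$
Letting first $j$ and then $k$ tend to infinity gives $\tau_jr(x^j)\to0$. Since $t_k\ge c\beta_k$, this proves (4.2). □

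**Corollary 4.1.** *Let $X=\mathbb R^n$, $F$ be $K$-convex, $l$ locally cocoercive, $\nu$ round, and $\sum_k\beta_k=\infty$. The sequence of Algorithm A converges to a point of $S^w$, with the rate (4.2), in each of the following cases:*

(i) *the sequence is bounded and $\beta_k\to0$;*

(ii) *$S^w$ is nonempty and bounded, and $\sup_k\beta_k$ is below a positive constant depending on the problem, $\sigma$ and $x^0$.*

*Proof.* In case (i), Proposition 3.2 shows that $t=\beta_k$ passes all three tests for large $k$. A tail of the sequence is therefore generated by Algorithm B.

In case (ii), Lemmas 4.1 and 4.3 give a ball containing every run of Algorithm B from $x^0$ with $\beta_k\le1$. Take $\bar t\le1$ from Proposition 3.2 for this ball. If $\beta_k\le\bar t$ for all $k$, both algorithms accept $t=\beta_k$ and generate the same sequence. In both cases Theorem 4.1 applies. □

For these structures and step parameters, this answers the question in [4, Remark 4.1].

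We now turn to an arbitrary monotone $l$ and an arbitrary norm. Example 6.1 shows that some modification of the method is then necessary. We enlarge the cones, in the spirit of Henig's proper efficiency [14], and use the room gained to regularize both $l$ and $\nu$.

Fix $c>0$ with $c\|\cdot\|\le\nu$. For $\varepsilon\in(0,1)$, put

$$\nu_\varepsilon(z)=(1-\varepsilon)\nu(z)+\frac{\varepsilon c}2\|z\|,\qquad l_\varepsilon(y)=l(y)+\frac{\varepsilon c}2\,\frac{y}{\sqrt{1+\|y\|^2}} .$$

Let $K_\varepsilon$, $U_\varepsilon$, $p^\varepsilon_y$ and $r_\varepsilon$ be the associated objects. The definitions give

$$p_y(z)-\varepsilon\nu(z)\le p^\varepsilon_y(z)<p_y(z)\qquad(z\ne0). \tag{4.7}$$

In particular, $p_y^\varepsilon$ takes negative values, so the new data satisfy our standing assumptions. Moreover,

$$K(y)\setminus\{0\}\subseteq\operatorname{int}K_\varepsilon(y),\qquad K_\varepsilon(y)\subseteq\{z:(1-\varepsilon)\nu(z)\le\langle l(y),z\rangle\}. \tag{4.8}$$

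**Theorem 4.2.** *Let $\nu$ be any norm, $l$ monotone, and $F$ $K$-convex. Suppose that $S^w$ is nonempty and bounded, which holds if $X$ is compact. For every $\varepsilon\in(0,1)$ and $x^0\in X$, Algorithm B applied to $(l_\varepsilon,\nu_\varepsilon)$ generates a sequence that converges to a nondominated solution of the original problem* (VVOP)*. The original residual satisfies (4.2). In particular, $S^*\ne\emptyset$.*

*Proof.* The norm $\nu_\varepsilon$ is round. The Jacobian of $y\mapsto y/\sqrt{1+\|y\|^2}$ is symmetric with eigenvalues at least $(1+\|y\|^2)^{-3/2}$. Thus $l_\varepsilon$ is strongly monotone and Lipschitz on bounded sets, and hence locally cocoercive. By (4.8), $F$ is $K_\varepsilon$-convex. The algorithm is therefore well defined, and Lemma 4.1 applies to it.

Comparing support functions in (4.7) gives
$$l_\varepsilon(y)+U_\varepsilon\subseteq l(y)+U .$$
It follows that $r\le r_\varepsilon$. It also follows that every step satisfies $A_u(x^k)+v^k+\zeta^k=0$ for some $u\in U$, where $A_u$ is the operator of the original problem. Lemma 4.3, applied to the original problem with $V=r_\varepsilon(x^0)$, shows that the sequence is bounded.

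By Theorem 4.1, the sequence converges to a point $x^*$ that is weakly nondominated for $K_\varepsilon$, and $r_\varepsilon$ satisfies (4.2). The first inclusion in (4.8) gives $x^*\in S^*$. □

**Remark 4.1.** The parameter $\varepsilon$ stays fixed, and the limit is an exact solution. The price is that successive iterates dominate each other with respect to $K_\varepsilon$ rather than $K$. The estimate (4.2) is not claimed to be uniform in $\varepsilon$.

**Remark 4.2.** By (2.3), one could also fix $u\in U$ and solve the monotone variational inequality for $A_u$. This is the analogue of choosing weights in advance, and it does not ensure domination between iterates. The difficulty in Theorems 4.1 and 4.2 comes from letting the method choose $u^k$ at each step.

## 5. The Role of Monotonicity

In this section $X=\mathbb R^n$, $m\ge2$, $\nu=\|\cdot\|$, and $l$ is of class $C^1$ but not necessarily monotone. By Proposition 3.1, $-v(x)$ is the element of least norm in $\{A_u(x):u\in\mathbb B\}$. Thus $\|v(\cdot)\|$ is continuous, $\pi=\|v\|^2$, and

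$$\langle A_u(x),v(x)\rangle\le-\|v(x)\|^2\qquad(u\in\mathbb B). \tag{5.1}$$

We call $x^{k+1}=x^k+t_kv(x^k)$ a *steepest descent sequence* if the steps $t_k$ are positive, bounded and not summable. Define
$$\kappa(y):=\min\{\langle d,\nabla l(y)d\rangle:\ d\in\operatorname{bd}K(y),\ \|d\|=1\}.$$
Monotonicity implies $\kappa\ge0$. The next two theorems treat the two strict signs.

**Theorem 5.1.** *Let $F$ be $K$-convex, and let all $K(F(x))$ lie in one closed convex pointed cone. Suppose that a steepest descent sequence satisfies (3.5) for large $k$ and has an accumulation point $x^*$ with $\kappa(F(x^*))>0$. Then it converges to $x^*$, and $x^*$ is stationary.*

*Proof.* We may assume that (3.5) holds for all $k$. Choose $a$ with $\langle a,z\rangle\ge\|z\|$ on the common cone. Then

$$\sum_{i=k}^{j-1}\|y^{i+1}-y^i\|\le\langle a,y^k-y^j\rangle\le\|a\|\,\|y^j-y^k\|. \tag{5.2}$$

Hence $\{y^k\}$ has finite length and converges to $y^*=F(x^*)$. Test (3.5) then gives $\sum_kt_k\|v^k\|^2<\infty$.

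We claim that $p_{y^k}(y^j-y^k)\le0$ for all $j\ge k$, once $k$ is large. Otherwise, for infinitely many $k$ there is a first index $j>k$ at which this fails. Subadditivity, (3.5) and (5.2) give
$$0<p_{y^k}(y^j-y^k)\le p_{y^k}(y^j-y^{j-1})\le\|l^k-l^j\|\,\|a\|\,\|y^j-y^k\| .$$
Along a subsequence, $(y^j-y^k)/\|y^j-y^k\|$ therefore tends to a unit vector $\xi$ with $p_{y^*}(\xi)=0$. Thus $-\xi\in\operatorname{bd}K(y^*)$, and
$$\frac{\langle l^j-l^k,y^j-y^k\rangle}{\|y^j-y^k\|^2}\to\langle\xi,\nabla l(y^*)\xi\rangle>0 .$$
For $y=y^k$ and $y'=y^j$, the left side of (2.5) is $O(\|y^j-y^k\|^3)$. So (2.5) eventually holds with $\rho=1$. Lemma 2.1 with $y''=y^{j-1}$ gives $p_{y^k}(y^j-y^k)\le0$, a contradiction.

Letting $j\to\infty$ in the claim and applying Lemma 4.2 gives $x^k\to x^*$. Since $\sum_kt_k=\infty$, we have $\liminf_k\|v^k\|=0$, so $x^*$ is stationary. □

By Proposition 3.2, the step conditions of this theorem hold for bounded runs of Algorithm A with $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

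For the opposite sign, we place an oscillating valley inside a smooth convex function. Nonconvergent paths for other methods of smooth convex optimization were constructed in [15].

**Theorem 5.2.** *Let $l$ be of class $C^\infty$ near $\bar y$, and let $\kappa(\bar y)<0$ be attained at $d$. Let $e\in\operatorname{int}K(\bar y)$. There are numbers $\bar s,\bar t>0$ and a convex $C^\infty$ function $f:\mathbb R^2\to\mathbb R$, with $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$, such that*
$$F(s,\alpha)=\bar y+sd+f(s,\alpha)e$$
*has the following property. Every steepest descent sequence with $x^0\in(0,\bar s)\times[-1,1]$ and $t_k\le\bar t$ is bounded, satisfies $F(x^k)\to\bar y$, and has $\{0\}\times[-1,1]$ as its set of accumulation points.*

*Proof. Step 1: a curve tangent to the boundary rays.* Consider the equation
$$\langle l(\bar y+sd+qe),d+\lambda e\rangle-\|d+\lambda e\|=0 .$$
It holds at $(s,q,\lambda)=0$. There the derivative of its left side in $\lambda$ is $\langle l(\bar y)-d,e\rangle>0$, and the derivative in $s$ is $\kappa(\bar y)<0$. Hence it defines a smooth function $\lambda(s,q)$ near the origin, with $\lambda(0,0)=0$ and $\lambda_s(0,0)>0$.

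Let $\gamma$ solve $\gamma'=\lambda(s,\gamma)$ with $\gamma(0)=0$. Then $\gamma'(0)=0$ and $\gamma''(0)>0$. Extend $\gamma$ from a small interval around $0$ to a $C^\infty$ function on $\mathbb R$ with $\gamma''\ge2\mu>0$. In particular, $\gamma\ge0$.

Let $H(s,q)$ be the value at $0$ of the solution of the same differential equation through $(s,q)$. Near the origin, $H$ is smooth and
$$H_s+\lambda H_q=0,\qquad H(s,\gamma(s))=0,\qquad \tfrac12\le H_q\le2 .$$

*Step 2: the function $f$.* Choose a compactly supported $C^\infty$ function $\chi\ge0$ equal to $1$ on $[-2,2]$. Choose a convex $C^\infty$ function $\omega$ that vanishes on $[-1,1]$ and satisfies $\omega''(\alpha)\ge1$ for $|\alpha|\ge2$. For $s>0$, put $b(s)=\exp(-1/s)\sin(1/s)$ and
$$h(s,\alpha)=\delta\Big[\exp(-3/s)+\chi(\alpha)\,b(s)^2\big(\alpha-\sin(1/s)\big)^2\Big].$$
Set $b=h=0$ for $s\le0$, and define
$$f(s,\alpha)=\gamma(s)+h(s,\alpha)+\omega(\alpha).$$
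The function $h$ is of class $C^\infty$, and its first and second derivatives are bounded by $C\delta$. Thus $f\ge0$, and $\|\nabla f\|\to\infty$ at infinity.

For small $\delta>0$, the Hessian of $f$ is positive definite where $|\alpha|\ge2$. Where $|\alpha|\le2$, we have
$$f_{ss}\ge\mu,\qquad f_{\alpha\alpha}\ge2\delta b^2,\qquad|f_{s\alpha}|\le C\delta|b| .$$
Its determinant there is at least $\delta b^2(2\mu-C^2\delta)$. We fix $\delta$ so small that $f$ is convex.

*Step 3: one iteration.* Choose $s_1>0$ small. On $[0,2s_1]\times[-1,1]$, the formulas of Step 1 apply and $\|l(F(x))-l(\bar y)\|\le1$. Also, $0<c_1\le\langle w,e\rangle\le c_2$ for all $w\in l(F(x))+\mathbb B$. For such $w$, with $\lambda=\lambda(s,f(x))$,

$$\nabla F(x)^Tw=\langle w,d+\lambda e\rangle\,(1,0)+\langle w,e\rangle\,g(x), \tag{5.3}$$

where $g=(f_s-\lambda,f_\alpha)=(h_s+O(h),h_\alpha)$. The coefficient $\langle w,d+\lambda e\rangle$ is nonnegative. It vanishes for
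$$\bar w=l(F(x))-\frac{d+\lambda e}{\|d+\lambda e\|}.$$

After decreasing $s_1$, the following hold for $x\in Q:=(0,s_1]\times[-1,1]$ and $x^+=x+tv(x)$ with $0<t\le1$.

(a) We have $\|v(x)\|\le c_2\|g(x)\|\le\exp(-1/s)\le s/2$. This follows by taking $w=\bar w$ in (5.3).

(b) The second coordinate of $x^+$ is $\alpha-2t\delta\langle w,e\rangle b^2(\alpha-\sin(1/s))$ for some admissible $w$. It is a convex combination of $\alpha$ and $\sin(1/s)$, so it lies in $[-1,1]$.

(c) We have $v(x)\ne0$. Indeed, if (5.3) vanishes, then $h_\alpha=0$, so $b(s)(\alpha-\sin(1/s))=0$. Then $h_s=3h/s^2$ with $h>0$. The first coordinate of $g$, and hence of (5.3), is therefore positive, a contradiction.

Define
$$\Phi(x)=H(s,f(x)),\qquad\Psi(x)=\langle l(\bar y),F(x)-\bar y\rangle=s+\langle l(\bar y),e\rangle f(x).$$
Then $h/2\le\Phi\le2h$ and $\Psi\ge s$. Moreover,
$$\nabla\Phi=H_q\,g=\frac{H_q}{\langle\bar w,e\rangle}\nabla F^T\bar w,\qquad\nabla\Psi=\nabla F^Tl(\bar y).$$
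By (5.1), $\langle\nabla\Phi,v\rangle\le-\|v\|^2/(2c_2)$ and $\langle\nabla\Psi,v\rangle\le-\|v\|^2$. Both gradients are Lipschitz on $[0,2s_1]\times[-1,1]$. Hence there is $\bar t\in(0,1]$ such that, for $x\in Q$ and $t\le\bar t$,

$$\Phi(x^+)\le\Phi(x),\qquad\Psi(x^+)\le\Psi(x)-\tfrac t2\|v(x)\|^2. \tag{5.4}$$

*Step 4: oscillation.* Choose $\bar s\le s_1$ such that $\Psi\le s_1$ on $(0,\bar s)\times[-1,1]$. By (a), (b) and (5.4), all iterates $x^k=(s^k,\alpha^k)$ remain in $Q$, and $\sum_kt_k\|v^k\|^2<\infty$. Some accumulation point is therefore stationary. By (c), its first coordinate is zero, so $\Psi$ vanishes there. Thus $\Psi(x^k)\downarrow0$, $s^k\to0$ and $F(x^k)\to\bar y$.

Put $\theta_k=1/s^k$. Then $\theta_k\to\infty$, and (a) gives $\theta_{k+1}-\theta_k\to0$. In the rest of this proof, $\pi$ is the circle constant. For a large integer $i$, let $k$ and $j\ge k$ be the first indices with $\theta_k\ge i\pi$ and $\theta_j\ge i\pi+\pi/2$. As $i\to\infty$, we have $\sin\theta_k\to0$, $\sin\theta_j-(-1)^i\to0$ and $\theta_j-\theta_k\to\pi/2$.

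By (5.4), $h(x^j)\le4h(x^k)$. Therefore
$$\sin^2\theta_j\,(\alpha^j-\sin\theta_j)^2\le4\exp\big(2(\theta_j-\theta_k)\big)\big[\exp(-\theta_k)+4\sin^2\theta_k\big]\to0 .$$
So both $(0,1)$ and $(0,-1)$ are accumulation points. Since $x^{k+1}-x^k\to0$, every point between them is one too. □

**Remark 5.1.** Suppose that $\|l(y)-l(\bar y)\|\le\delta_0$ for all $y$, where $\delta_0<1$ and $(1+\delta_0)\|e\|<\langle l(\bar y),e\rangle$. A smooth cutoff achieves this without changing $l$ near $\bar y$. The problem in Theorem 5.2 then has the following properties.

- Every $K(y)$ contains $e$, so $F$ is $K$-convex.
- All cones lie in the pointed cone $\{z:(1-\delta_0)\|z\|\le\langle l(\bar y),z\rangle\}$.
- The gradient $\nabla f$ is bounded on $S^s$, so $S^w$ is bounded.
- A minimizer of the coercive function $\Psi$ is nondominated, so $S^w\neq\emptyset$.

Replacing $F(x)$ by $F(cx)$ replaces $\bar t$ by $\bar t/c^2$. Together with Proposition 3.2, this gives a counterexample to full convergence of Algorithm A for any bounded nonsummable parameters $\beta_k$. We do not claim that it satisfies the additional hypothesis of [4, Theorem 4.2] that one point is better than all iterates.

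## 6. Illustrative Examples

**Example 6.1 (cyclic domination).** Let $X=\mathbb R^2$, $\nu=\|\cdot\|$, $\lambda\ge0$, and
$$F(x)=(x_1,x_2,0),\qquad l(y)=(\lambda y_1-y_2,\ y_1+\lambda y_2,\ 2).$$
The map $l$ is monotone, and the linear map $F$ is $K$-convex. With $Jx=(-x_2,x_1)$, we have $A_u(x)=\lambda x+Jx+(u_1,u_2)$. Thus $S^w$ is the disk of radius $(1+\lambda^2)^{-1/2}$ centered at $0$.

For $\|x\|>1$, the vector $(Jx,0)$ lies in $\operatorname{int}K(F(x))$. Hence the vertices of a sufficiently fine regular polygon on the circle $\|x\|=2$ dominate one another cyclically. No common pointed cone exists, and no real function decreases strictly along all dominations.

For $\lambda>0$, inequality (2.2) holds with $L=(1+\lambda^2)/\lambda$, so Theorem 4.1 applies.

For $\lambda=0$ and $\|x\|>1$, the direction $v(x)=-(1-1/\|x\|)Jx$ is orthogonal to $x$. A steepest descent sequence starting outside the unit disk therefore moves away from $S^w$, whatever its steps. Thus monotonicity cannot replace local cocoercivity in Theorem 4.1. Theorem 4.2 nevertheless gives convergence to a nondominated solution for every $\varepsilon\in(0,1)$.

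**Example 6.2 (outcome-dependent weight intervals).** Let $X=\mathbb R^n$, $\nu=\|\cdot\|_1$ and $l_i(y)=1+\exp(y_i)$. The admissible weight of objective $i$ ranges over $[\exp(y_i),\exp(y_i)+2]$. Every $K(y)$ contains $\mathbb R^m_+$. For $m\ge2$, the union of the cones contains both $(1,-1,0,\dots,0)$ and its negative.

Suppose that the $F_i$ are convex and bounded below, and that $\sum_iF_i$ is coercive. Then $F$ is $K$-convex. By (2.1) and monotonicity, with $z=F(x)-F(0)$,
$$\langle A_u(x),x\rangle\ge\langle l(F(0)),z\rangle-\|z\|_1\to\infty\qquad(\|x\|\to\infty),$$
uniformly in $u$. So $S^s$ is bounded, and it is nonempty by Brouwer's theorem. Theorem 4.2 applies.

**Example 6.3 (instability of the fixed cone theorem).** Let $m\ge2$, $\nu=\|\cdot\|$, $\|a\|=3$ and
$$l(y)=a+\lambda\,y/\sqrt{1+\|y\|^2},\qquad|\lambda|\le1/2 .$$
For $\lambda\ge0$, Theorem 4.1 applies, and $\lambda=0$ gives a fixed cone. For every $\lambda<0$ we have $\kappa(0)=\lambda$. Theorem 5.2 and Remark 5.1 then apply with $e=a$ and without a cutoff. An arbitrarily small smooth perturbation of a fixed cone can therefore destroy the guarantee of full convergence.

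## 7. Conclusions

For smooth $K$-convex problems with a monotone Bishop–Phelps structure and a nonempty bounded weakly nondominated set, steepest descent with slightly enlarged cones converges to an exact nondominated solution. Neither a common cone nor acyclicity is required. For locally cocoercive $l$ and round norms, the unmodified directions give convergence to a weakly nondominated solution. In the setting of Section 5, the sign of $\kappa$ separates convergence from possible failure. We have not classified the borderline case $\kappa=0$ beyond Theorem 4.1, nor decided whether that theorem holds for all norms.

## References

[1] P.L. Yu, Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives, J. Optim. Theory Appl. 14 (1974), 319–377.

[2] G. Eichfelder, Variable Ordering Structures in Vector Optimization, Springer, Berlin, 2014.

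[3] G. Eichfelder, T.X.D. Ha, Optimality conditions for vector optimization problems with variable ordering structures, Optimization 62 (2013), 597–627.

[4] G. Bouza, C. Tammer, A steepest descent-like method for vector optimization problems with variable domination structure, J. Nonlinear Var. Anal. 6 (2022), 605–618.

[5] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479–494.

[6] L.M. Graña Drummond, B.F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. 175 (2005), 395–414.

[7] O.P. Ferreira, M.S. Louzeiro, L.F. Prudente, Iteration-complexity and asymptotic analysis of steepest descent method for multiobjective optimization on Riemannian manifolds, arXiv:1906.05975.

[8] J.Y. Bello Cruz, G. Bouza Allende, A steepest descent-like method for variable order vector optimization problems, J. Optim. Theory Appl. 162 (2014), 371–391.

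[9] J.Y. Bello Cruz, G. Bouza Allende, An inexact strategy for the projected gradient algorithm in vector optimization problems on variable ordered spaces, arXiv:1701.01710.

[10] G.C. Bento, G. Bouza Allende, Y.R. Pereira, A Newton-like method for variable order vector optimization problems, J. Optim. Theory Appl. 177 (2018), 201–221.

[11] R. Burachik, L.M. Graña Drummond, A.N. Iusem, B.F. Svaiter, Full convergence of the steepest descent method with inexact line searches, Optimization 32 (1995), 137–146.

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[13] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[14] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387–407.

[15] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
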